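\documentclass{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\UR}{U\!R}
\newcommand{\post}{\mathrm{post}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Ack}{\mathsf{ACK}}

\title{Opacity Enforcement using Irredundant or Bounded Non-deterministic Supervisors is Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-deterministic supervisor offers a set of control decisions after each observation and privately applies one of them. Xie, Yin and Li used such supervisors to enforce current-state opacity against an intruder who knows the policy and observes the same events as the supervisor. They gave a doubly exponential synthesis algorithm and remarked that the offered sets may be taken to be \emph{irredundant}, i.e., antichains. We show that this normalization loses solutions and makes the problem non-primitive recursive. More generally, fix the controllable events and a class of admissible decision sets that contains all singletons and is closed under non-empty subsets. Unless the class consists of the singletons only or of all sets, the existence of an admissible opacity-enforcing supervisor is \emph{Ackermann-complete}, already with two observable events. With two controllable events, this covers irredundant supervisors and supervisors that offer at most two decisions. For every such class, finite memory suffices but has no primitive recursive bound, and it is undecidable whether a given finite-state solution is maximally permissive. When the observable alphabet is part of the input, the existence problem is also Ackermann-complete for supervisors that toss one private coin per observation.
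\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{pacity} is a confidentiality requirement for Discrete-Event Systems (DES). It asks that an intruder who knows the system and watches its observable events can never be sure that the current state is secret. When a plant violates this requirement, a supervisor may restore it by disabling events. We refer to \cite{yin2026} for a recent overview of the area.

The supervisory control problem for opacity has been solved under several information structures. Nested observations are treated in \cite{dubreil2010}. For a deterministic supervisor that shares the observation of the intruder, an exponential algorithm is given in \cite{yin2016}. Intruders who do not know the supervisor in advance are considered in \cite{tong2018,cui2026}. Known lower bounds include conditional exponential bounds for verification \cite{balun2023}, EXPTIME-hardness for games with opacity conditions \cite{maubert2011}, and 2EXPTIME-hardness for a control problem on timed automata \cite{andre2026}.

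Our starting point is the work of Xie, Yin and Li \cite{xie2022}, who introduced \emph{non-deterministic} supervisors for this problem. Such a supervisor offers a set of decisions, applies one of them, and remembers its choice. The intruder knows the policy but not the choices. They proved that these supervisors are stronger than deterministic ones, that it suffices to base decisions on a finite information state, and that synthesis takes doubly exponential time. Two remarks accompany these results. The first says that one may assume that no offered decision is contained in another \cite[Remark~1]{xie2022}. The second proposes a heuristic for making the solution more permissive \cite[Remark~5]{xie2022}.

In this paper, we determine how far these results extend when the offered sets are restricted. Irredundancy is one such restriction. Another is that at most $k$ decisions are offered, as happens when the choice is made with a $k$-sided die. We consider all classes of decision sets that contain the singletons and are closed under non-empty subsets. The smallest class gives the deterministic problem of \cite{yin2016}, and the largest gives the unrestricted problem of \cite{xie2022}. We call all other classes \emph{intermediate}, and prove the following for \emph{every} intermediate class.
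\begin{itemize}
\item The existence of an opacity-enforcing supervisor is decidable and Ackermann-complete (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item Finite-state supervisors suffice, but their size has no primitive recursive bound in the size of the plant (Corollary~\ref{cor:memory}).
\item It is undecidable whether a given finite-state solution is maximally permissive, and there is no sound and complete procedure for synthesizing a finite-state maximally permissive solution (Theorem~\ref{thm:max}).
\end{itemize}
The negative results hold with two observable events, and intermediate classes exist as soon as there are two controllable events. So the two extreme classes are the only ones for which synthesis is primitive recursive. In particular, the irredundancy convention of \cite{xie2022} has to be dropped for the completeness theorem of that paper to hold. We also prove Ackermann-completeness for supervisors that receive one private coin per observation and may save coins for later (Theorem~\ref{thm:coin}). In that result the observable alphabet is part of the input.

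The information state of \cite{xie2022} records \emph{which} estimates the supervisor may have. When decision sets are restricted, it also matters \emph{how many} private histories lead to each estimate, since several histories can share out decisions that one history may not offer together. We show that these multiplicities behave like counters with increments, decrements and resets.

Several of our tools come from other areas. Games in which one player moves tokens while the other chooses letters underlie population control \cite{bertrand2019} and explorable automata \cite{hazard2024}. Tokens do not multiply in those games. Our upper bound follows the finite-tree method for well-structured systems \cite{finkel2001}. Its closest precedent is the treatment of partially observed energy games by Degorre et al.\ \cite{degorre2010}, whose fixed-credit problem was shown to be Ackermann-complete by P\'erez \cite{perez2017}. We use the same ordering on vectors, although our input has no weights. The lower bounds reduce from problems of Schnoebelen \cite{schnoebelen2010} and Mayr \cite{mayr2003} on counter machines with resets. What is new is the simulation of such machines by the private histories of a supervisor of a finite plant. We are not aware of earlier work on the complexity of opacity control with intermediate classes of decision sets.

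Section~\ref{sec:pre} fixes notation and recalls the results that we use. Section~\ref{sec:prob} gives a motivating example and formulates the problem. Section~\ref{sec:upper} presents the synthesis procedure, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:more} treats maximal permissiveness and private coins. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}
A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, together with a set $X_S\subseteq X$ of secret states. The sets of observable and controllable events are $\Sigma_o$ and $\Sigma_c$. A \emph{decision} is an element $\gamma$ of $\Gamma=2^{\Sigma_c}$. It enables the events of $\gamma$ and all uncontrollable events.

For $m\subseteq X$, let $\UR_\gamma(m)$ be the set of states reachable from $m$ by possibly empty strings of unobservable events enabled by $\gamma$. For $\sigma\in\Sigma_o$, let
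\[
\post(m,\gamma,\sigma)=\{\delta(x,\sigma):x\in\UR_\gamma(m)\}
\]
if $\gamma$ enables $\sigma$, and let $\post(m,\gamma,\sigma)=\emptyset$ otherwise.

\subsection{Non-deterministic Supervisors and Opacity}
We use the model of \cite{xie2022}. A \emph{supervisor} is a function
\[
S:(\Gamma\Sigma_o)^*\to 2^\Gamma\setminus\{\emptyset\}.
\]
After a \emph{history} $\rho\in(\Gamma\Sigma_o)^*$ it \emph{offers} the decisions in $S(\rho)$, and one of them is applied until the next observable event. The closed-loop language $\Lang(S/G)$ consists of the strings of $G$ that are enabled under some sequence of such choices.

The \emph{estimate} of a history is given by $E(\epsilon)=\{x_0\}$ and $E(\rho\gamma\sigma)=\post(E(\rho),\gamma,\sigma)$. It does not depend on $S$. A history is \emph{generated} by $S$ if its estimate is non-empty and each of its decisions is offered after the preceding prefix. Let $\Hist_S(s)$ be the set of generated histories whose events spell $s\in\Sigma_o^*$. By \cite[Proposition~1]{xie2022}, the set of states reached by closed-loop strings with observation $s$ is
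\begin{equation}\label{eq:XI}
X_I(s)=\bigcup_{\rho\in\Hist_S(s)}\ \bigcup_{\gamma\in S(\rho)}\UR_\gamma(E(\rho)).
\end{equation}
The supervisor \emph{enforces opacity} if no $X_I(s)$ is a non-empty subset of $X_S$.

A supervisor is \emph{finite-state} if it is computed by a Moore machine with input alphabet $\Gamma\times\Sigma_o$. It is \emph{information-state-based} if, for $\rho\in\Hist_S(s)$, the set $S(\rho)$ depends only on the pair
\[
\big(E(\rho),\{E(\rho'):\rho'\in\Hist_S(s)\}\big).
\]

\subsection{Ackermannian Complexity and Reset Programs}
Let $F_\omega$ be the Ackermannian function of the fast-growing hierarchy. The class $\Ack$ consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive reductions. No $\Ack$-hard problem is primitive recursive, and a primitive recursive function of $F_\omega(p(n))$ is bounded by $F_\omega(p'(n))$ for some primitive recursive $p'$ \cite{schmitz2016}.

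A sequence $v_0,v_1,\dots$ in $\mathbb N^d$ is \emph{bad} if there are no $i<j$ with $v_i\le v_j$ componentwise. By Dickson's lemma, bad sequences are finite.

\begin{mypro}[\cite{figueira2011,schmitz2016}]\label{pro:length}
There is a primitive recursive $p$ such that every bad sequence in $\mathbb N^d$ in which the entries of $v_t$ are at most $n^t$ has length at most $F_\omega(p(d+n))$.
\end{mypro}

A \emph{reset program} $R$ has counters $1,\dots,d$ with values in $\mathbb N$ and finitely many locations, including an initial location $\ell_0$. Each location carries one instruction of the form
\[
(\mathsf{inc}\ i;\ell'),\quad(\mathsf{dec}\ i;\ell'),\quad(\mathsf{reset}\ i;\ell'),\quad(\ell'\ \mathsf{or}\ \ell'').
\]
The first three increment, decrement or zero counter $i$ and go to $\ell'$. A decrement of a zero counter blocks. The last is a non-deterministic branch. A configuration is a pair $(\ell,\mathbf n)$ with $\mathbf n\in\mathbb N^d$. These programs are the counter-machine form of reset Petri nets.

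\begin{mypro}[\cite{schnoebelen2010}; see also \cite{schmitz2016}]\label{pro:term}
Deciding whether a reset program has an infinite run from $(\ell_0,\mathbf 0)$ is $\Ack$-hard.
\end{mypro}

Call $R$ \emph{divergent} if it has an infinite run from $(\ell_0,(n,0,\dots,0))$ for some $n$. The next result and its argument are due to Mayr \cite{mayr2003}. We include a proof of the form that we need.

\begin{mypro}\label{pro:div}
The set of divergent reset programs is recursively enumerable and undecidable.
\end{mypro}
\begin{proof}
A run remains possible when the initial counter values are increased. With Dickson's lemma, it follows that an infinite run exists iff some finite run visits $(\ell,\mathbf n)$ and later $(\ell,\mathbf n')$ with $\mathbf n\le\mathbf n'$. This gives recursive enumerability.

Now take a deterministic Minsky machine with counters $x,y$. Build a program with counters $\mathit{pool}$ (counter~1), $\mathit{time}$, $x$ and $y$. Each simulated instruction first moves a unit from $\mathit{pool}$ to $\mathit{time}$. Increments take their unit from $\mathit{pool}$, and decrements return it there. The outcome of a zero test is guessed, and the zero branch resets the tested counter. On halting, the program moves any number of units from the other counters to $\mathit{pool}$, resets $x$ and $y$, and restarts.

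If the machine halts from zero counters, then for large $n$ the program can return to its initial configuration, so it is divergent. Conversely, consider an infinite run. The sum of the counters, measured between transfers, never increases. Hence, from some point on, all resets act on zero counters. Each simulation is finite because $\mathit{time}$ grows, and each draining phase is finite because $\mathit{pool}$ grows. So some complete simulation starts with $x=y=0$ and makes only correct guesses, and the machine halts.
\end{proof}

\section{Enforcing Opacity with Restricted Decision Sets}\label{sec:prob}

\subsection{Motivating Example}
A set of decisions is \emph{irredundant} if none of its members is properly contained in another. A smaller decision enables nothing new at the current instant. However, it gives the supervisor a sharper estimate, which may allow it to enable more later.

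\begin{myexm}\label{ex:1}\upshape
Let $\Sigma_c=\{c_1,c_2\}$ and $\Sigma_o=\{a,b\}$. The plant $G_1$ has initial state $0$, secret states $X_S=\{0,2,3,5\}$ and transitions
\begin{gather*}
0\xrightarrow{c_1}1,\quad 0\xrightarrow{c_2}5,\quad 0\xrightarrow{a}2,\quad 1\xrightarrow{a}3,\\
2\xrightarrow{c_1}4,\quad 3\xrightarrow{c_1}5,\quad 5\xrightarrow{b}5 .
\end{gather*}
State $5$ must be avoided, since $b$ reveals it. So only $\emptyset$ and $\{c_1\}$ may be offered initially. The decision $\{c_1\}$ is needed, as otherwise $X_I(\epsilon)=\{0\}$. The history $\{c_1\}a$ has estimate $\{2,3\}$, so $c_1$ must be disabled after it. Yet $X_I(a)$ must contain $4$, the only non-secret state with observation $a$. Hence the initial decision $\emptyset$ is needed too. The supervisor with
\begin{gather*}
S(\epsilon)=\{\emptyset,\{c_1\}\},\\
S(\emptyset a)=\{\{c_1\}\},\qquad S(\{c_1\}a)=\{\emptyset\}
\end{gather*}
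enforces opacity, and no irredundant supervisor does.

Let $G_2$ be $G_1$ with a new non-secret initial state $\iota$ and the transition $\iota\xrightarrow{a}0$. Now an irredundant solution exists. It first offers $\{\{c_1\},\{c_2\}\}$, which has no effect on the plant but creates two histories. After $a$, it applies $\{c_1\}$ in one history and $\emptyset$ in the other, and then continues as above. All histories with observation $a$ have the information state $(\{0\},\{\{0\}\})$. An information-state-based solution must therefore offer $\{\emptyset,\{c_1\}\}$ after each of them, and is not irredundant.
\end{myexm}

Thus irredundancy loses solutions, and information states lose further solutions among the irredundant supervisors. The conversion to an information-state-based supervisor in \cite[Theorem~4]{xie2022} takes unions of decision sets. It is valid for unrestricted supervisors, but it does not preserve irredundancy.

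\subsection{Problem Formulation}
\begin{mydef}\upshape
A \emph{class} over $\Sigma_c$ is a family $\A\subseteq 2^\Gamma\setminus\{\emptyset\}$ that contains all singletons and all non-empty subsets of its members. It is \emph{intermediate} if it contains a set with two elements and differs from $2^\Gamma\setminus\{\emptyset\}$. An \emph{$\A$-supervisor} is a supervisor with all values in $\A$, and an \emph{$\A$-solution} is an $\A$-supervisor that enforces opacity.
\end{mydef}

The irredundant sets form an intermediate class when $|\Sigma_c|\ge2$. The sets of at most $k$ decisions form an intermediate class when $2\le k<2^{|\Sigma_c|}$.

\begin{myprob}[$\A$-Enforcement]\label{prob}
Given a plant $G$ with controllable events $\Sigma_c$, decide whether it has an $\A$-solution.
\end{myprob}

\section{Synthesis by Counting Histories}\label{sec:upper}

\subsection{Information Structure}
Let $M=2^X\setminus\{\emptyset\}$. A \emph{population} is a vector $v\in\mathbb N^M$. We view it as a set of tokens, of which $v(m)$ have \emph{type} $m$. A \emph{move} $\mu$ assigns a set $\mu(\theta)\in\A$ to each token $\theta$. The move is \emph{safe} if $\UR_\gamma(m)\not\subseteq X_S$ for some token $\theta$, of type $m$, and some $\gamma\in\mu(\theta)$.

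For $\sigma\in\Sigma_o$, the successor population $\mathrm{succ}(v,\mu,\sigma)$ has one token $(\theta,\gamma)$ for each token $\theta$, of type $m$, and each $\gamma\in\mu(\theta)$ with $\post(m,\gamma,\sigma)\ne\emptyset$. The type of $(\theta,\gamma)$ is $\post(m,\gamma,\sigma)$.

Write $v\sqsubseteq v'$ if $v\le v'$ and the two vectors have the same support. In that case there is a type-preserving surjection from the tokens of $v'$ onto those of $v$. If we append to each vector the indicator vector of its zero entries, then $\sqsubseteq$ becomes the componentwise order in $\mathbb N^{2|M|}$.

\begin{mydef}\upshape
A \emph{certificate} is a finite tree labeled by populations. Its root has a single token, of type $\{x_0\}$. Each node, with label $v$, is of one of two kinds.
\begin{itemize}
\item An \emph{expanded} node carries a safe move $\mu$. It has a $\sigma$-child labeled $\mathrm{succ}(v,\mu,\sigma)$ whenever this population is non-zero, and no other children.
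\item A \emph{covered} node is a leaf that has a proper ancestor with a label $v'\sqsubseteq v$.
\end{itemize}
\end{mydef}

\subsection{Correctness and Complexity}
\begin{mythm}\label{thm:upper}
A plant has an $\A$-solution iff it has a certificate, and it then has a finite-state $\A$-solution. Problem~\ref{prob} is in $\Ack$, even if $\Sigma_c$ and $\A$ are part of the input.
\end{mythm}
\begin{proof}
Let $S$ be an $\A$-solution. Consider the tree of all observations $s$ with $\Hist_S(s)\ne\emptyset$. Label $s$ by the population whose tokens are the histories in $\Hist_S(s)$, typed by their estimates. The values of $S$ form a move, which is safe by \eqref{eq:XI}, and its non-zero successors are the labels of the children of $s$. Cut each branch at the first node whose label is $\sqsupseteq$ the label of a proper ancestor. The labels before the cut form a bad sequence in $\mathbb N^{2|M|}$, with entries at most $|\Gamma|^t$ at depth $t$. By Proposition~\ref{pro:length}, we obtain a certificate of depth at most $F_\omega(p(2|M|+|\Gamma|))$.

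Conversely, take a certificate. For each covered node, fix an ancestor as in the definition and a type-preserving surjection onto the tokens of that ancestor. We define a Moore machine whose states are the tokens of the expanded nodes. It starts at the token of the root. At a token $\theta$ of a node with move $\mu$, it outputs $\mu(\theta)$. On input $(\gamma,\sigma)$ it goes to the token $(\theta,\gamma)$ of the $\sigma$-child, or to the image of that token if the child is covered. If there is no such token, the transition is not used by any generated history and is chosen arbitrarily.

Let $S$ be the resulting $\A$-supervisor. We claim that whenever $\Hist_S(s)\neq\emptyset$, the machine maps $\Hist_S(s)$ \emph{onto} the tokens of one expanded node, and sends each history $\rho$ to a token of type $E(\rho)$. This holds for $s=\epsilon$. Suppose that it holds for $s$ and that $\rho$ is sent to $\theta$. Then $\rho\gamma\sigma$ is generated iff $(\theta,\gamma)$ is a token of the $\sigma$-child. So $\Hist_S(s\sigma)$, if non-empty, maps onto the tokens of that child and types are preserved. Composing with the fixed surjection, if the child is covered, proves the claim. Since the moves are safe, \eqref{eq:XI} shows that $S$ enforces opacity.

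Finally, an exhaustive search for a certificate within the depth bound takes time elementary in that bound and the input size. Hence the problem is in $\Ack$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
Fix an intermediate class $\A$ over $\Sigma_c$. We first define a game in which tokens are moved directly by decisions. We then implement this game by a plant, and finally use it to simulate reset programs.

\subsection{Survival Games}
An \emph{arena} $B=(Q,\Lambda,\tau,q_0,Q_a)$ has a finite set $Q$ of \emph{places}, a set of \emph{letters} $\Lambda=\{1,\dots,|\Lambda|\}$, a partial function $\tau:Q\times\Gamma\times\Lambda\to Q$, an initial place $q_0$, and a set $Q_a\subseteq Q$ of \emph{armed} places.

The game starts with one token at $q_0$. In each round, Player gives every token a set in $\A\cup\{\emptyset\}$, which the token is said to \emph{play}. Opponent then chooses a letter $\lambda$. A token at $q$ that plays $D$ is replaced by one token at $\tau(q,\gamma,\lambda)$ for each $\gamma\in D$ for which this place is defined.

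We name the initial token $\epsilon$ and the children of a token $\theta$ by $\theta\gamma\lambda$. A name includes all letters chosen so far, so a \emph{strategy} of Player is a function $f:(\Gamma\Lambda)^*\to\A\cup\{\emptyset\}$. It determines the tokens present after each $w\in\Lambda^*$. The strategy \emph{wins} if, whenever some token is at an armed place after $w$, there is at least one token after every extension of $w$.

\subsection{From Arenas to Plants}
Two difficulties arise in implementing an arena. A plant cannot react to the exact decision, since everything enabled by $\gamma$ is also enabled by its supersets. Moreover, as in Example~\ref{ex:1}, the supervisor can duplicate histories at any idle instant. We handle both by giving each subset of the applied decision its own lane with a gate. The gates are placed so that only the last lane can be continued, and in only one way.

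Let $K=|\Gamma|$, and list $\Gamma$ as $\gamma_1,\dots,\gamma_K$ so that $\gamma_i\subseteq\gamma_j$ implies $i\le j$. Thus $\gamma_1=\emptyset$. Fix an event $c_1\in\Sigma_c$. For $q\in Q$, let
\begin{align*}
U(q)&=\{\gamma:\tau(q,\gamma,\lambda)\text{ is defined for some }\lambda\},\\
J(q)&=\{1\}\cup\{j:\gamma_j\subseteq\gamma\text{ for some }\gamma\in U(q)\}.
\end{align*}
The plant $G_B$ has events $\Sigma_c\cup\{u,a,b\}$, where $u,a,b$ are new and uncontrollable, and $\Sigma_o=\{a,b\}$. For $q\in Q$, $j\in J(q)$ and $0\le t\le K+|\Lambda|$, it has \emph{lane states} $[q,j,t]$, \emph{gate states} $\langle q,j\rangle$, \emph{shadow states} $z_t$, and a state $\bot$. We identify the place $q$ with $[q,1,0]$. The initial state is $q_0$, and $X_S=\{z_0,\bot\}$. The transitions are as follows.
\begin{itemize}
\item \emph{Read.} For $c\in\Sigma_c\setminus\gamma_j$, let $\gamma_{j'}=\gamma_j\cup\{c\}$. Then $c$ leads from $[q,j,0]$ to $[q,j',0]$ if $j'\in J(q)$, and to $\bot$ otherwise.
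\item \emph{Advance.} $[q,j,t]\xrightarrow{a}[q,j,t+1]$ if $t\ne j$ and $t<K+|\Lambda|$.
\item \emph{Gate.} $[q,j,j]\xrightarrow{c_1}\langle q,j\rangle\xrightarrow{a}[q,j,j+1]$ if $\gamma_j\in U(q)$.
\item \emph{Trap.} At $[q,j,t]$ with $t\ge1$, every controllable event not used by a gate at that state leads to $\bot$. Also $\bot\xrightarrow{b}\bot$.
\item \emph{Exit.} $[q,j,K+\lambda]\xrightarrow{b}\tau(q,\gamma_j,\lambda)$ whenever the target is defined.
\item \emph{Shadow.} $q\xrightarrow{u}z_0$ for $q\in Q_a$, $z_t\xrightarrow{a}z_{t+1}$ for $t<K+|\Lambda|$, and $z_{K+\lambda}\xrightarrow{b}z_0$ for $\lambda\in\Lambda$.
\end{itemize}
A letter $\lambda$ is encoded by the observation $e(\lambda)=a^{K+\lambda}b$, and $e$ extends to words by concatenation. Call a supervisor \emph{clean} if $\bot$ is unreachable in the closed loop.

\begin{mylem}\label{lem:clean}
Every supervisor that enforces opacity on $G_B$ is clean.
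\end{mylem}
\begin{proof}
The event $b$ leads only to $\bot$, to $z_0$ or to a place. From there, unobservable events lead only to $\bot$, to $z_0$ or to states $[q,j,0]$. Among these states, only $\bot$ has a $b$-transition. So every string whose observation ends in $bb$ ends at $\bot$. If $\bot$ is reached with observation $s$, then $X_I(sbb)=\{\bot\}$, because $b$ is uncontrollable.
\end{proof}

The \emph{core} of a history is its estimate without the shadow states. A history with empty core has only extensions with empty core. Define the history segments
\begin{align*}
\pi_j&=\gamma_j\,a\,(\emptyset\,a)^{j-1},\\
\kappa(\gamma_j\lambda)&=\pi_j\,\{c_1\}\,a\,(\emptyset\,a)^{K+\lambda-j-1}\,\emptyset\,b,
\end{align*}
and extend $\kappa$ to $(\Gamma\Lambda)^*$ by concatenation. We say that $S$ \emph{opens} $\gamma_j$ at $\rho$ if $\gamma_j\in S(\rho)$ and $\{c_1\}\in S(\rho\pi_j)$.

\begin{mylem}\label{lem:round}
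Let $S$ be clean, and let $\rho$ be a generated history with core $\{q\}$, where $q\in Q$. The generated extensions of $\rho$ by the observation $e(\lambda)$ that have a non-empty core are exactly the histories $\rho\,\kappa(\gamma\lambda)$ such that $S$ opens $\gamma$ at $\rho$ and $\tau(q,\gamma,\lambda)$ is defined. The core of such a history is $\{\tau(q,\gamma,\lambda)\}$. Moreover, $\langle q,j\rangle$ is reached in this round only if $S$ opens $\gamma_j$ at $\rho$.
\end{mylem}
\begin{proof}
Suppose that $\gamma_j\in S(\rho)$ is applied. If $j\notin J(q)$, then reading the events of $\gamma_j$ one at a time leads from $q$ to $\bot$. So $j\in J(q)$. The non-shadow states reached unobservably are then the states $[q,i,0]$ with $\gamma_i\subseteq\gamma_j$, and all of them have $i\le j$.

We show by induction that, for $1\le t\le j$, the only generated continuation with observation $a^t$ is $\gamma_ja(\emptyset a)^{t-1}$, and that its core is
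\[
\{[q,i,t]:\gamma_i\subseteq\gamma_j,\ i\ge t\}.
\]
This holds for $t=1$. If $t<j$, the core contains $[q,j,t]$, from which every controllable event leads to $\bot$. So only $\emptyset$ is offered. Under $\emptyset$, lane $t$ cannot continue, while the lanes $i>t$ advance.

For $t=j$, the history is $\rho\pi_j$ and the core is $\{[q,j,j]\}$. Only $\emptyset$ and $\{c_1\}$ can be offered, and the latter only if $\gamma_j\in U(q)$. Under $\emptyset$ the core becomes empty. Under $\{c_1\}$ the state $\langle q,j\rangle$ is reached, and the next core is $\{[q,j,j+1]\}$. On the rest of the lane, the traps again leave $\emptyset$ as the only decision. After $a^{K+\lambda}$, the event $b$ leads to $\tau(q,\gamma_j,\lambda)$ if this place is defined, and the core becomes empty otherwise.
\end{proof}

For a clean $\A$-supervisor $S$, let $f_S(\theta)$ be the set of decisions that $S$ opens at $\kappa(\theta)$. This is a subset of $S(\kappa(\theta))$, so $f_S$ is a strategy.

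\begin{mypro}\label{pro:compile}
A clean $\A$-supervisor $S$ enforces opacity on $G_B$ iff $f_S$ wins. The plant $G_B$ has an $\A$-solution iff Player has a winning strategy in $B$.
\end{mypro}
\begin{proof}
By Lemma~\ref{lem:round} and induction on $w$, the map $\kappa$ is a bijection from the tokens of $f_S$ after $w$ to the histories in $\Hist_S(e(w))$ with non-empty core. A token at $q$ corresponds to a history with core $\{q\}$.

Since $S$ is clean, opacity fails iff $X_I(s)=\{z_0\}$ for some $s$. The states $[q,j,t]$ and $z_t$ are reached only with observations of the form $e(w)a^t$, so we need only consider $s=e(w)$. The shadow is entered from armed places by an uncontrollable event, and it follows every encoded word uncontrollably. Hence $z_0\in X_I(e(w))$ iff some token is at an armed place after a prefix of $w$. Also, $X_I(e(w))$ contains another state iff there is a token after $w$. This proves the first statement. With Lemma~\ref{lem:clean}, it gives one direction of the second.

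For the other direction, let $f$ be a winning strategy. We may assume that $f(\theta)\subseteq U(q)$ for each token $\theta$ at $q$, as other decisions produce no children. Define an $\A$-supervisor $S_f$ as follows. For each token $\theta$ with $f(\theta)\ne\emptyset$, it offers $f(\theta)$ at $\kappa(\theta)$, and it offers $\{\{c_1\}\}$ at $\kappa(\theta)\pi_j$ for each $\gamma_j\in f(\theta)$. At all other histories it offers $\{\emptyset\}$. By the computation in Lemma~\ref{lem:round}, the two kinds of histories have cores $\{q\}$ and $\{[q,j,j]\}$, and the decisions offered there do not lead to $\bot$. The decision $\emptyset$ never does. So $S_f$ is clean, and $f_{S_f}$ agrees with $f$ on all tokens. Hence $S_f$ is an $\A$-solution.
\end{proof}

\subsection{Simulation of Reset Programs}
We now use that $\A$ is intermediate. Choose $\{\alpha,\beta\}\in\A$ with $\alpha\ne\beta$, and an inclusion-minimal non-empty set
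\[
N=\{\nu_1,\dots,\nu_r\}\subseteq\Gamma,\qquad N\notin\A .
\]
Then $r\ge2$. A token may play any proper subset of $N$, and no token can play a set containing $N$. We put $\nu_{r+1}=\nu_1$.

Given a reset program $R$, define an arena $B_R$. Its places are the locations of $R$, counter places $y_1,\dots,y_d$, and a place $\top$. All places are armed, and $q_0=\ell_0$. The letters are the pairs $(\ell,h)$ of a location and an index $1\le h\le r$, numbered in any order.

We write $q\xrightarrow{\gamma}q'$ for $\tau(q,\gamma,(\ell,h))=q'$. Under the letter $(\ell,h)$, the place $\top$ and all locations other than $\ell$ go to $\top$ on every decision. The remaining transitions depend on the instruction at $\ell$.
\begin{itemize}
\item $(\mathsf{inc}\ i;\ell')$: $\ell\xrightarrow{\alpha}\ell'$, $\ell\xrightarrow{\beta}y_i$, and $y_j\xrightarrow{\alpha}y_j$ for all $j$.
\item $(\mathsf{reset}\ i;\ell')$: $\ell\xrightarrow{\alpha}\ell'$, and $y_j\xrightarrow{\alpha}y_j$ for $j\ne i$.
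\item $(\mathsf{dec}\ i;\ell')$ with $h<r$: $\ell\xrightarrow{\alpha}\ell'$, $y_i\xrightarrow{\nu_h}y_i$, and $y_j\xrightarrow{\alpha}y_j$ for $j\ne i$.
\item $(\mathsf{dec}\ i;\ell')$ with $h=r$: only $y_i\xrightarrow{\nu_r}\top$.
\item $(\ell'\ \mathsf{or}\ \ell'')$: $\ell\xrightarrow{\nu_h}\top$, and $y_j\xrightarrow{\alpha}y_j$ for all $j$. In addition, $\nu_{h+1}$ leads from $\ell$ to $\ell'$ if $h=1$, and to $\ell''$ otherwise.
\end{itemize}
For a configuration $C=(\ell,\mathbf n)$, let $\enc(C)\in\mathbb N^Q$ consist of one token at $\ell$ and $n_j$ tokens at each $y_j$.

\begin{mylem}\label{lem:sim}
\begin{enumerate}[(i)]
\item If $R$ has an infinite run from $C$, then from $\enc(C)$ Player can ensure that there is always a token.
\item Otherwise, from every $v\le\enc(C)$ Opponent can eliminate all tokens.
\end{enumerate}
\end{mylem}
\begin{proof}
(i) A token at $\top$ survives forever by playing $\{\alpha\}$. So it suffices to show that, for each step $C\to C'$ of the run, Player has a move from $\enc(C)$ after which every letter yields either $\enc(C')$ or a token at $\top$. Let $C=(\ell,\mathbf n)$. The token at $\ell$ will play a non-empty set, so letters of other locations yield $\top$. Tokens not mentioned below play $\{\alpha\}$, which already settles the case of a reset.

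For an increment, the token at $\ell$ plays $\{\alpha,\beta\}$. For a decrement of counter $i$ we have $n_i\ge1$. One token at $y_i$ plays $\{\nu_r\}$, and the others play $N\setminus\{\nu_r\}$. Then $h=r$ yields $\top$, and each $h<r$ leaves exactly $n_i-1$ tokens at $y_i$. For a branch, let $h^*=1$ if the run goes to $\ell'$, and $h^*=2$ otherwise. The token at $\ell$ plays $N\setminus\{\nu_{h^*}\}$. Then $h\ne h^*$ yields $\top$, and $h=h^*$ yields $\enc(C')$.

(ii) Let $v\le\enc(C)$ with $C=(\ell,\mathbf n)$, and fix any move of Player. We show that some letter $(\ell,h)$ either eliminates all tokens or yields $v'\le\enc(C')$ for a step $C\to C'$. As there is no infinite run from $C$, the first alternative eventually occurs.

For an increment or a reset, any $h$ will do. For a branch, there is at most one token at $\ell$, so some $\nu_h$ is not played at $\ell$. This $h$ produces no token at $\top$ and at most one token at a successor location. For a decrement of counter $i$, suppose first that no token at $y_i$ plays $\nu_r$. Then $h=r$ eliminates all tokens. Otherwise $n_i\ge1$, and a token at $y_i$ that plays $\nu_r$ omits some $\nu_h$ with $h<r$. This $h$ leaves at most $n_i-1$ tokens at $y_i$.
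\end{proof}

\begin{mythm}\label{thm:main}
For every fixed intermediate class $\A$, Problem~\ref{prob} is $\Ack$-complete. Hardness holds for plants with event set $\Sigma_c\cup\{u,a,b\}$ and $\Sigma_o=\{a,b\}$. In particular, it holds with two controllable events for irredundant supervisors and for supervisors that offer at most two decisions.
\end{mythm}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. By Lemma~\ref{lem:sim} and Proposition~\ref{pro:compile}, $R$ has an infinite run from $(\ell_0,\mathbf 0)$ iff $G_{B_R}$ has an $\A$-solution. For fixed $\Sigma_c$, this plant is computed from $R$ in polynomial time. Proposition~\ref{pro:term} gives hardness.
\end{proof}

\begin{mycol}\label{cor:memory}
Let $\A$ be intermediate. Every plant with an $\A$-solution has a finite-state one. However, no primitive recursive function of $|X|$ bounds the number of states needed, even over the event set of Theorem~\ref{thm:main}.
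\end{mycol}
\begin{proof}
The first statement is part of Theorem~\ref{thm:upper}. Whether a given Moore machine enforces opacity can be checked by a subset construction on its product with the plant. A primitive recursive bound on its size would thus give a primitive recursive algorithm by enumeration, contradicting Theorem~\ref{thm:main}.
\end{proof}

Consequently, no refinement of the information state with primitive recursively many values can be complete for an intermediate class, if the supervisor is to update that state from its decisions and observations.

\begin{remark}\upshape
The numbers of controllable and observable events cannot be lowered. If $|\Sigma_c|\le1$, there is no intermediate class. If $|\Sigma_o|\le1$, Problem~\ref{prob} is elementary. Indeed, either enabling all events is a solution, or some observation $s$ of length at most $2^{|X|}$ has an open-loop estimate that is a non-empty subset of $X_S$. In the second case every solution has $X_I(s)=\emptyset$. All its observations are then shorter than $s$, and exhaustive search applies.
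\end{remark}

\section{Permissiveness and Private Coins}\label{sec:more}

\subsection{Maximal Permissiveness is Undecidable}
An $\A$-solution $S$ is \emph{maximally permissive} if there is no $\A$-solution $S'$ with $\Lang(S/G)\subsetneq\Lang(S'/G)$. The next theorem shows that, for irredundant supervisors, the heuristic of \cite[Remark~5]{xie2022} cannot be replaced by an exact method.

\begin{mythm}\label{thm:max}
Let $\A$ be intermediate, and consider plants over the event set of Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item It is undecidable whether a given finite-state $\A$-solution is maximally permissive.
\item No procedure outputs a finite-state maximally permissive $\A$-solution whenever one exists and outputs no supervisor otherwise, even if it may run forever in the second case.
\end{enumerate}
\end{mythm}
\begin{proof}
Extend $B_R$ by three \emph{unarmed} places $p_0,p_1,p_2$, and make $p_0$ initial. Their transitions use the letters numbered $1$ and $2$:
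\begin{align*}
\text{letter 1: }&p_0\xrightarrow{\alpha}p_1,\ \ p_0\xrightarrow{\beta}p_2,\ \ p_1\xrightarrow{\alpha}p_0,\ \ p_2\xrightarrow{\alpha}p_2;\\
\text{letter 2: }&p_1\xrightarrow{\beta}\ell_0,\ \ p_2\xrightarrow{\beta}y_1 .
\end{align*}
Thus Player can collect tokens at $p_2$ and may later start the program with them. Each new place has $U(p_i)=\{\alpha,\beta\}$. Let $G$ be the plant of this arena. Call the gate states of $\beta$ at $p_1$ and $p_2$ the \emph{launch states}. The places of $B_R$ and the shadow can be reached only through a launch state. Let $L_0$ be the regular language of strings of $G$ that visit neither $\bot$ nor a launch state.

Define an $\A$-supervisor $S_0$ as follows. It offers $\{\alpha,\beta\}$ when the core is $\{p_i\}$. It offers $\{\{c_1\}\}$ when the core is $\{[p_i,j,j]\}$, where $\gamma_j\in\{\alpha,\beta\}$ and $\langle p_i,j\rangle$ is not a launch state. Otherwise it offers $\{\emptyset\}$. This supervisor depends only on the estimate, so it is finite-state. It reaches neither $\bot$ nor a launch state. Hence it reaches no secret state and is an $\A$-solution.

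We check that $\Lang(S_0/G)=L_0$. One inclusion has just been noted. For the other, split a string of $L_0$ after each $b$. Each piece starts at some $p_i$, reads the events of some $\gamma_j$ with $j\in J(p_i)$, and then follows lane $j$. If $\gamma_j\in\{\alpha,\beta\}$, then choosing $\gamma_j$ allows the whole piece, and after a final $b$ the core consists of the next place. Otherwise lane $j$ has no gate. The piece is then the last one and has no further controllable event, so it is allowed by whichever of $\alpha,\beta$ contains $\gamma_j$.

Suppose that $R$ is not divergent, and that an $\A$-solution $S$ generates a string outside $L_0$. As $S$ is clean, this string visits a launch state. Tokens occupy the new places only after words $1^t$. By Lemma~\ref{lem:round}, some token of $f_S$ at $p_1$ or $p_2$ plays $\beta$ after such a word. There is never more than one token in $\{p_0,p_1\}$. So after $1^t2$ there is a token at an armed place, and the token counts are at most $\enc(\ell_0,(n,0,\dots,0))$ for some $n$. By Lemma~\ref{lem:sim}(ii), $f_S$ does not win, contradicting Proposition~\ref{pro:compile}. Thus every $\A$-solution has its language inside $L_0$, and the maximally permissive ones are exactly those with language $L_0$.

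Suppose now that $R$ has an infinite run from $C=(\ell_0,(n,0,\dots,0))$. By monotonicity we may take $n\ge1$. After $1^{2n-1}$, the strategy $f_{S_0}$ has one token at $p_1$ and $n$ tokens at $p_2$. Modify $S_0$ so that in the next round it also opens $\beta$ for these tokens. Letter $2$ then yields $\enc(C)$. From there, let the supervisor implement the strategy of Lemma~\ref{lem:sim}(i), as in the proof of Proposition~\ref{pro:compile}. No armed place is reached along any word that does not extend $1^{2n-1}2$. The modified supervisor is clean and its strategy wins, so it is an $\A$-solution. Its language contains $L_0$, by the argument given for $S_0$, and it also contains a string that visits a launch state. So no solution with language $L_0$ is maximally permissive.

Therefore $S_0$ is maximally permissive iff $R$ is not divergent, and (i) follows from Proposition~\ref{pro:div}. A procedure as in (ii), run on $G$, would output a supervisor with language $L_0$ iff $R$ is not divergent. Equality of regular languages is decidable, so non-divergence would be recursively enumerable. This contradicts Proposition~\ref{pro:div}.
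\end{proof}

\subsection{One Private Coin per Observation}
An $\A$-supervisor remembers only those random choices that show in its decisions. One may instead limit the supply of randomness and let the supervisor store it freely. A \emph{one-coin supervisor} is a function
\[
T:\{0,1\}(\Sigma_o\{0,1\})^*\to\Gamma .
\]
It tosses a coin initially and after each observable event, and its decision may depend on all past coins and observations. The intruder knows $T$ but does not see the coins. So $X_I(s)$ is the union, over all coin sequences, of the sets of states reachable with observation $s$.

\begin{mythm}\label{thm:coin}
Deciding whether some one-coin supervisor enforces opacity is $\Ack$-complete when the observable alphabet is part of the input. Three controllable events suffice for hardness.
\end{mythm}
\begin{proof}
For membership, repeat the proof of Theorem~\ref{thm:upper} with coin outcomes in place of decisions in histories and token names. A move now gives each token an ordered pair of decisions, possibly equal, and each entry produces its own successor token. Populations at depth $t$ have at most $2^t$ tokens, and the rest of the proof is unchanged.

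For hardness, take a reset program $R$ and the places of $B_R$. We define below a set $\Lambda$ of letters and a partial function $\tau:Q\times\mathbb Z_3\times\Lambda\to Q$. The plant has unobservable controllable events $c_0,c_1,c_2$, an unobservable uncontrollable event $u$, and observable uncontrollable events $\Lambda\cup\{b\}$. It starts at $\ell_0$, has $X_S=\{z,\bot\}$, and has transitions
\begin{gather*}
q\xrightarrow{c_x}[q,x]\xrightarrow{\lambda}\tau(q,x,\lambda),\qquad
[q,x]\xrightarrow{c_{x'}}\bot\ \ (x'\ne x),\\
\ell_0\xrightarrow{u}z,\qquad z\xrightarrow{\lambda}z\ \ (\lambda\in\Lambda),\qquad\bot\xrightarrow{b}\bot .
\end{gather*}
A solution must avoid $\bot$, so it enables at most one $c_x$ when its estimate contains a place. Each estimate then contains at most one place. Call a coin sequence a token at $q$ if its estimate contains $q$. In each round a token has two \emph{offspring}, one for each coin outcome, and each offspring plays at most one action $x\in\mathbb Z_3$. Under the letter $\lambda$, it becomes a token at $\tau(q,x,\lambda)$ if this place is defined, and disappears otherwise. Since $z\in X_I(w)$ for all $w\in\Lambda^*$, a solution exists iff Player can ensure that there is a token after every $w$.

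Each letter belongs to a location $\ell$. Under it, $\top$ and all other locations go to $\top$ on every action. There are two kinds of letters.
\begin{itemize}
\item \emph{Checks} $(\ell,q,x)$. The only further transition takes $q$ to $\top$ on action $x$. An increment has the checks $(\ell,\ell,0)$ and $(\ell,\ell,1)$. A decrement of counter $i$ has the check $(\ell,y_i,2)$. There are no other checks.
\item \emph{Steps} $(\ell,h,\mathbf g)$ with $h\in\mathbb Z_3$ and $\mathbf g\in\{0,1\}^d$. Action $g_j$ takes $y_j$ to $y_j$, unless $\ell$ resets counter $j$. If $\ell$ carries $(\mathsf{inc}\ i;\ell')$, then actions $0$ and $1$ take $\ell$ to $\ell'$ and $y_i$, respectively. Otherwise action $h$ takes $\ell$ to $\top$, and action $h+1$ takes it to the successor location. For a branch, this successor is $\ell'$ if $h=0$ and $\ell''$ otherwise.
\end{itemize}
We verify the two one-step claims in the proof of Lemma~\ref{lem:sim}.

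To follow a step $C\to C'$ from $\enc(C)$, Player lets the two offspring of every token play $0$ and $1$, with two exceptions. At a decrement of counter $i$, both offspring of one token at $y_i$ play $2$. At any instruction other than an increment, the offspring of the location token play the two actions different from $h^*$, where $h^*$ selects the location of $C'$. Every check then yields $\top$, as does every letter of another location. Every step letter of the current location yields $\top$ or $\enc(C')$.

Conversely, let $v\le\enc(C)$ with $C=(\ell,\mathbf n)$, and fix a move of Player. If the action named by a check of $\ell$ is not played at the named place, that check eliminates all tokens. Otherwise Opponent chooses a step letter. For each $j$, let $g_j$ be the one of the actions $0,1$ that is played less often at $y_j$. This keeps at most $n_j$ of the at most $2n_j$ offspring. At a decrement of counter $i$, some offspring plays $2$, so $n_i\ge1$ and at most $n_i-1$ are kept. At an increment, the two offspring of the location token play $0$ and $1$, giving one token at $\ell'$ and one more at $y_i$. At other instructions, if the offspring at $\ell$ play two different actions, let $h$ be the third. If they play no action other than some $x$, let $h=x+1$. In both cases no offspring at $\ell$ plays $h$, and at most one plays $h+1$. So the new token counts are at most $\enc(C')$ for a step $C\to C'$.

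Hence a one-coin solution exists iff $R$ has an infinite run from $(\ell_0,\mathbf 0)$. The plant is computable in exponential time, which suffices for $\Ack$-hardness by Proposition~\ref{pro:term}.
\end{proof}

\section{Conclusion}\label{sec:con}
We studied opacity enforcement by non-deterministic supervisors whose decision sets come from a class that contains the singletons and is closed under non-empty subsets. The deterministic class and the unrestricted class have exponential and doubly exponential algorithms \cite{yin2016,xie2022}. For every other class, including the irredundant one when there are at least two controllable events, the problem is Ackermann-complete, the required memory has no primitive recursive bound, and maximal permissiveness is undecidable. The freedom to merge decision sets is therefore essential to the method of \cite{xie2022}.

Our lower bound for one-coin supervisors uses an observable alphabet that grows with the number of counters. The complexity of that problem over a fixed observable alphabet remains open.

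\end{document}
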